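# The Critical Exponent of the Residual Test in the Ralph–Wright Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-point method of Ralph and Wright converges superlinearly on monotone variational inequalities with nonunique multipliers. It keeps the residuals below a multiple of the complementarity measure $\mu$. We determine how far $\mu$ can be replaced by $\mu^\theta$ in this test. Under the original smoothness, Slater, strict complementarity, and second-order assumptions, and given a limit point, superlinear convergence survives for every $\theta\in(1/2,1]$, provided the step-length exponent is below $2\theta-1$. For $\theta\le 1/2$ and a sufficiently wide centrality neighborhood, it can fail. We construct a convex quadratically constrained program on which the method, started arbitrarily near a solution, converges only linearly while its multipliers cycle. For $\theta<1/2$ the failure occurs even under the constant rank constraint qualification. Near a strictly complementary solution with affine constraints or independent active gradients, there is no such threshold.

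## 1 Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be monotone, and let $g:\mathbb R^N\to\mathbb R^P$ have convex components. Our subject is the variational inequality

$$\text{find } z\in\mathcal C=\{z \mid g(z)\le0\}\ \text{ with }\ (z'-z)^T\Phi(z)\ge0\ \text{ for all } z'\in\mathcal C,$$

which includes convex programming as the case in which $\Phi$ is a gradient. With $f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda$, its optimality conditions are

$$f(z,\lambda)=0,\qquad y+g(z)=0,\qquad (\lambda,y)\ge0,\qquad \lambda^Ty=0. \tag{1}$$

An infeasible-interior-point method keeps $(\lambda,y)$ positive and drives to zero the quantities

$$r_f=-f(z,\lambda),\qquad r_g=y+g(z),\qquad \mu=\lambda^Ty/P.$$

Ralph and Wright [6] showed that such a method can converge superlinearly when the multiplier is not unique. They assumed a constant rank condition, which covers both affine constraints and independent active gradients. They later removed this condition [7], and Wright [10] extended the key step estimate to nonconvex programs. All three analyses confine the iterates to a region of the form

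$$\lambda_iy_i\ge\gamma\mu\quad(i=1,\dots,P),\qquad \max(\|r_f\|,\|r_g\|)\le\beta\mu^\theta, \tag{2}$$

with $\theta=1$. When the active gradients are independent, the local theory needs no such region; see El-Bakry, Tapia, Tsuchiya, and Zhang [3] and Armand and Benoist [1]. For dependent gradients, Vicente and Wright [8] avoid it by perturbing the Newton matrix. Haeser, Hinder, and Ye [4] study how the balance between infeasibility and complementarity governs the behavior of the multipliers. These results leave open how much of the residual test is needed when the Newton equations are unchanged.

We show that the dividing line is $\theta=1/2$. Above it, the conclusion of [6, 7] holds in the larger region (2). At or below it, the conclusion is false. Below it, the constant rank condition does not help, although each of the two conditions that it generalizes permits any $\theta>0$ near a strictly complementary solution. Our constant rank example is a linear program in which each two-sided constraint is written as one convex quadratic inequality.

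The lower bound is the main contribution. Slow convergence was already known when strict complementarity fails (Monteiro and Wright [5]), and for sequential quadratic programming with nonunique multipliers (Wright [9]). In our examples every limit point is strictly complementary and every search direction is uniquely determined.

Section 2 describes the algorithm, and Section 3 states the assumptions and results. Section 4 proves superlinear convergence. Section 5 constructs a periodic sequence of multipliers and scaled slacks, and Section 6 builds problems on which the algorithm follows it.

### Notation and Terminology

We write $w=(z,\lambda,y)$ and denote the solution set of (1) by $\mathcal S$. The vector of ones is $e$, and $\circ$ is the componentwise product. Given a direction $\Delta w$, we put $w(\alpha)=w+\alpha\Delta w$, write $\mu(\alpha)$ for its complementarity measure, and set $w^+=w+\Delta w$.

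A positive null sequence $\mu_k$ has *Q-order at least* $p$ if $\liminf\log\mu_{k+1}/\log\mu_k\ge p$. A sequence converges with *R-order at least* $p$ if its errors are bounded by such a sequence. Numbered results of [6] refer to the preprint version.

## 2 The Algorithm with a Relaxed Residual Test

For a centering parameter $\tilde\sigma\ge0$, the search direction solves

$$D_zf\,\Delta z+Dg^T\Delta\lambda=-f,\qquad y^+=-g-Dg\,\Delta z,\qquad y\circ\Delta\lambda+\lambda\circ y^+=\tilde\sigma\mu e. \tag{3}$$

The parameters are those of [6]:

$$\chi,\kappa,\hat\tau\in(0,1),\quad \bar\sigma,\bar\gamma\in(0,\tfrac12),\quad \bar\alpha\in(0,1],\quad \beta_{\min}>0,$$
$$0<\gamma_{\min}<\gamma_{\max}\le\tfrac12,\quad 0<\rho<\min\big((\bar\gamma/2)^{1/\hat\tau},\,1-\kappa\big).$$

In particular, $\rho<1/4$. Fix $\theta\in(0,1]$. Let $\Omega(t)$ be the set of points with $(\lambda,y)>0$ that satisfy (2) with

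$$\gamma=\gamma(t)=\gamma_{\min}+\bar\gamma^t(\gamma_{\max}-\gamma_{\min}),\qquad \beta=\beta(t)=\beta_{\min}\prod_{j=1}^t(1+\bar\gamma^j).$$

The numbers $\beta(t)$ are bounded. The algorithm starts with $t=0$ and $w^0\in\Omega(0)$, and each iteration proceeds as follows.

**Fast step.** Solve (3) with $\tilde\sigma=0$ and put $\alpha^0=1-\mu^{\hat\tau}/\bar\gamma^t$. If $\alpha^0>0$, find the first $\alpha$ among $\alpha^0,\chi\alpha^0,\chi^2\alpha^0,\dots$ with $w(\alpha)\in\Omega(t+1)$. If $\mu(\alpha)\le\rho\mu$, move to $w(\alpha)$ and increase $t$ by one.

**Safe step.** If no fast step was accepted, choose $\tilde\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$, and solve (3). Move to $w(\alpha)$ for the first $\alpha$ among $\alpha^0,\chi\alpha^0,\dots$ such that

$$w(\alpha)\in\Omega(t),\qquad \mu(\alpha)\le[1-\alpha\kappa(1-\tilde\sigma)]\mu. \tag{4}$$

For $\theta=1$ this is the method of [6], with $\gamma(t)$ indexed as in the proofs of that paper.

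## 3 Assumptions and Main Results

We keep the numbering of the assumptions in [6].

1. $\Phi$ is $C^1$ and monotone, and each $g_i$ is $C^2$ and convex.
2. For all $z$ and all $\lambda>0$, the matrix $D_zf(z,\lambda)$ is positive definite on $\ker Dg(z)$.
3. Some $\bar z$ has $g(\bar z)<0$.
4. Some $(z^*,\lambda^*,y^*)\in\mathcal S$ is strictly complementary, that is, $\lambda^*+y^*>0$.
5. $D\Phi$ and all $D^2g_i$ are Lipschitz continuous near $z^*$.

Let $\mathcal B=\{i\mid g_i(z^*)=0\}$, let $\mathcal N$ be its complement, and let $\Lambda^*$ be the set of multipliers at $z^*$. Let the columns of $Z$ be a basis of $\ker Dg_{\mathcal B}(z^*)$.

6. $Z^TD_zf(z^*,\lambda)Z$ is invertible at each extreme point $\lambda$ of $\Lambda^*$.
7. (Constant rank.) For each $\mathcal J\subset\mathcal B$, the rank of $Dg_{\mathcal J}(z)$ is constant near $z^*$.

We use two facts from [6]. First, under Assumptions 1–6, $\Lambda^*$ is a polytope and $\mathcal S=\{z^*\}\times\Lambda^*\times\{y^*\}$ (Lemmas 2 and 3). Second, under Assumptions 1 and 2, system (3) is nonsingular, safe step lengths are bounded below near any nonsolution, and every limit point lies in $\mathcal S$ (Lemma 1 and Theorem 1).

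The second fact is proved there for $\theta=1$, and the proof covers every $\theta\in(0,1]$. Indeed, $\mu(\alpha)\le\mu$ implies $\beta\mu^{\theta-1}\mu(\alpha)\le\beta\mu(\alpha)^\theta$. A safe step therefore passes our test whenever it passes the original one with the constant $\beta\mu^{\theta-1}\ge\beta_{\min}\mu_0^{\theta-1}$.

**Theorem 1** *Suppose that Assumptions 1–6 hold, that the iterates have a limit point $\hat w$, and that one of the following is true:*

*(a) $\frac12<\theta\le1$ and $\hat\tau<2\theta-1$;*

*(b) $0<\theta\le1$, $\hat\tau<\theta$, the point $\hat w$ is strictly complementary, and $g_{\mathcal B}$ either is affine or has independent gradients at $z^*$.*

*Then all but finitely many steps are fast, $\mu_k\to0$ with Q-order at least $1+\hat\tau$, and $w^k\to\hat w$ with R-order at least $1+\hat\tau$.*

Case (b) is close to the classical theory and is included for contrast. The next result shows that the range of $\theta$ in case (a) cannot be extended downward.

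**Theorem 2** *Let $\chi,\kappa,\varrho\in(0,1)$, $\sigma\in(0,\frac12]$, and $\beta_{\min}>0$ be given, and let every safe step use $\tilde\sigma=\sigma$ and $\alpha^0=1$. There are a number $\gamma_0>0$ and two convex quadratically constrained quadratic programs, (P1) satisfying Assumptions 1–6 and (P2) satisfying Assumptions 1–7, with the following property.*

*Let $\gamma_{\max}\le\gamma_0$, and let the other parameters take any admissible values. Apply the algorithm to (P1) with $\theta\le\frac12$, or to (P2) with $\theta<\frac12$. Then there are starting points in $\Omega(0)$, arbitrarily near a strictly complementary solution, from which*

*(i) no fast step is ever accepted;*

*(ii) $\mu_k\to0$, but $\mu_{k+1}\ge\varrho\mu_k$ for all $k$;*

*(iii) the iterates are bounded and all their limit points are strictly complementary solutions, but $\lambda^k$ does not converge.*

*On (P1), these iterates have $\|r_f\|=O(\mu^{1/2})$ and $\|r_g\|=O(\mu)$. On (P2), they have $\|r_f\|=O(\mu^{1/2}\log(1/\mu))$ and $\|r_g\|=O(\mu^{1/2})$.*

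Theorem 2 has three limitations. It needs a small centrality parameter, and we do not determine the threshold for a prescribed $\gamma_{\max}$. Its starting points are specially chosen, and we do not claim that they fill an open set. Finally, when Assumption 7 is imposed, the single value $\theta=1/2$ remains undecided, since (P2) misses it by a logarithm.

## 4 Proof of the Superlinear Convergence Result

When $\theta<1$, membership in the region (2) no longer keeps $\lambda_{\mathcal B}$ away from zero. We therefore bound the relative changes in the multipliers. The scaled inner product argument below refines the one in [6, Lemma 6].

### 4.1 The Fast Step Estimate

**Lemma 1** *Let Assumptions 1–6 hold and let $\hat w\in\mathcal S$. For points with $(\lambda,y)>0$ and $\lambda_iy_i\ge\gamma_{\min}\mu$ for all $i$, put*

$$d=\mu+\|r_f\|+\|r_g\|,\qquad h=d^2/\mu.$$

*If $\hat w$ and $g_{\mathcal B}$ are as in Theorem 1(b), we may put $h=d$ instead. At all such points near $\hat w$ with $h\le1$, the fast direction satisfies*

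$$\|\Delta z\|=O(d),\qquad \|\Delta w\|=O(h),\qquad |\Delta\lambda_i\Delta y_i|=O(h)\,\lambda_iy_i .$$

*Proof.* Put $x=z-z^*$, $H=D_zf(z,\lambda)$, $A=Dg_{\mathcal B}(z)$, and $A_*=Dg_{\mathcal B}(z^*)$. Note that $\mu\le d\le h$.

We first show that $M(\lambda)=Z^TD_zf(z^*,\lambda)Z$ is invertible at $\hat\lambda$. If $M(\hat\lambda)\xi=0$, semidefiniteness gives $D^2g_i(z^*)Z\xi=0$ whenever $\hat\lambda_i>0$. Thus $M(\lambda^e)\xi=0$ for an extreme point $\lambda^e$ whose support lies in that of $\hat\lambda$, and so $\xi=0$. Consequently, near $\hat w$,

$$\|\xi\|=O(\|Z^TH\xi\|+\|A_*\xi\|)\quad\text{for all }\xi\in\mathbb R^N. \tag{5}$$

Monotonicity of $(f,-g)$ gives

$$(\lambda^*)^Ty+(y^*)^T\lambda\le P\mu+\|r_f\|\|x\|+\|r_g\|\|\lambda-\lambda^*\|,$$

so $y_{\mathcal B}$, $\lambda_{\mathcal N}$, and $g_{\mathcal B}(z)$ are $O(d)$. We also have

$$f(z,\lambda)=Hx+A_*^T(\lambda_{\mathcal B}-\lambda^*_{\mathcal B})+Dg_{\mathcal N}(z^*)^T\lambda_{\mathcal N}+O(\|x\|^2). \tag{6}$$

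Hence $A_*x$ and $Z^THx$ are $O(d+\|x\|^2)$, and (5) yields $x=O(d)$. By (6), we can then write $A_*^T(\lambda_{\mathcal B}-\lambda_{\mathcal B}^*)=A_*^Tu$ with $u=O(d)$.

Let $x^+=x+\Delta z$ and $\Gamma=\operatorname{diag}(y_i/\lambda_i)_{i\in\mathcal B}$. By (3), $\Delta y=O(d+\|x^+\|)$. For $i\in\mathcal N$ it follows that $\lambda_i^+=-\lambda_i\Delta y_i/y_i=O(d^2+d\|x^+\|)$. Equations (3) and (6) now give

$$Hx^++A^T(\Delta\lambda_{\mathcal B}+u)=O(d^2+d\|x^+\|), \tag{7}$$
$$\Gamma\Delta\lambda_{\mathcal B}=g_{\mathcal B}+A\Delta z=Ax^++O(d^2). \tag{8}$$

Since $A-A_*=O(d)$, we obtain from (5) that

$$\|x^+\|=O(d^2+d\|\Delta\lambda_{\mathcal B}\|+\|\Gamma\Delta\lambda_{\mathcal B}\|). \tag{9}$$

Suppose that $h=d^2/\mu$, and put $E=\|\Gamma^{1/2}\Delta\lambda_{\mathcal B}\|$. Centrality gives $\|\Gamma\|=O(h)$ and $\|\Gamma^{-1}\|=O(1/\mu)$, so (9) becomes $\|x^+\|=O(d^2+\sqrt h\,E)$. Take the inner product of (7) with $x^+$, discard the nonnegative term $(x^+)^THx^+$, and substitute (8). Using $d\sqrt h=d^2/\sqrt\mu=h\sqrt\mu$ and $d^3\le h^2\mu$, we find

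$$E^2=O\big(h\sqrt\mu\,E+d^3+d^2\|x^+\|+d\|x^+\|^2\big)=O\big(h\sqrt\mu\,E+h^2\mu+dE^2\big).$$

Thus $E=O(h\sqrt\mu)$. It follows that $x^+=O(d)$ and that $|\Delta\lambda_i|/\lambda_i\le E/\sqrt{\lambda_iy_i}=O(h)$ for $i\in\mathcal B$.

In the setting of Theorem 1(b), all diagonal entries of $\Gamma$ have exact order $\mu$, and $\Gamma\Delta\lambda_{\mathcal B}\in\operatorname{ran}A_*$ by the first equality in (8). Let $u'$ be the projection of $\Delta\lambda_{\mathcal B}$ onto $\operatorname{ran}A_*$. Then $\Delta\lambda_{\mathcal B}^T\Gamma\Delta\lambda_{\mathcal B}=(u')^T\Gamma\Delta\lambda_{\mathcal B}$, so

$$\|\Delta\lambda_{\mathcal B}\|=O(\|u'\|)=O(\|A_*^T\Delta\lambda_{\mathcal B}\|)=O(d+d\|\Delta\lambda_{\mathcal B}\|)$$

by (7) and (9). The same two conclusions follow with $h=d$.

In both cases $\Delta z$, $\Delta y$, and $\Delta\lambda_{\mathcal N}$ are $O(d)$. For each $i$, the ratios $\Delta\lambda_i/\lambda_i$ and $\Delta y_i/y_i$ sum to $-1$, and one of them is $O(h)$. This gives the last estimate. ∎

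### 4.2 Proof of Theorem 1

Since $\hat w\in\mathcal S$, we have $\mu_k\downarrow0$. The quantity $\psi=\mu^{\hat\tau}/\bar\gamma^t$ never increases, and each fast step at least halves it. Hence $\psi\to0$, whether or not there are infinitely many fast steps.

Let $\theta'=2\theta-1$ in case (a) and $\theta'=\theta$ in case (b). At late iterates near $\hat w$, Lemma 1 applies with $d=O(\mu^\theta)$ and $h=O(\mu^{\theta'})$. Therefore

$$h/\psi=O(\mu^{\theta'-\hat\tau})\bar\gamma^t=o(\bar\gamma^t).$$

The first trial step is $\alpha^0=1-\psi$, and

$$\lambda_i(\alpha^0)y_i(\alpha^0)=\psi\lambda_iy_i\,(1+o(\bar\gamma^t)),\qquad \mu(\alpha^0)=\psi\mu\,(1+o(\bar\gamma^t)).$$

The products are also positive for all shorter steps, so $(\lambda(\alpha^0),y(\alpha^0))>0$.

Because $f$ is affine in $\lambda$, the linearization error in either residual is $O(\|\Delta z\|\|\Delta w\|)=O(dh)$. As $\psi\le\psi^\theta$, each new residual has norm at most

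$$\psi\beta(t)\mu^\theta+O(dh)\le\beta(t)\mu(\alpha^0)^\theta(1+o(\bar\gamma^t)).$$

Passing from $\Omega(t)$ to $\Omega(t+1)$ relaxes both tests by a fixed multiple of $\bar\gamma^t$. The step $\alpha^0$ is therefore accepted once $\mu$ and $\psi$ are small.

Consecutive fast steps from iterate $k$ have total length $O(\mu_k^{\theta'})$. Once an iterate is late enough and near enough to $\hat w$, induction shows that all later steps are fast and that $\|w^k-\hat w\|=O(\mu_k^{\theta'})$. Finally,

$$\log\mu_{k+1}=(1+\hat\tau)\log\mu_k+O(k),$$

and $k=o(|\log\mu_k|)$ because $\mu_{k+1}/\mu_k\to0$. Both order statements follow. ∎

## 5 Construction of a Cycle

In the linearized equations, a safe step reduces the residuals faster than it reduces $\mu$. Theorem 2 requires $\mu$ to fall twice as fast as the residuals, on a logarithmic scale. The difference must come from the term $\Delta\lambda^T\Delta y$. We arrange a period in which one step gains from this term and many much shorter steps restore the multipliers at little cost.

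We choose the iterates first and the problem afterward. As in performance estimation [2], the conditions that link different iterates are expressed through their inner products.

**Proposition 1** *Fix $\chi,\kappa\in(0,1)$ and $\sigma\in(0,\frac12]$. There are integers $T$ and $P$, and a positive integer power $\nu$ of $\chi$, for which the following holds. Let $\varepsilon>0$ be sufficiently small, read indices modulo $T$, and put*

$$\alpha_0=\varepsilon,\qquad \alpha_1=\dots=\alpha_{T-1}=\nu\varepsilon.$$

*For every $p\in\mathbb R^T$ with*

$$|p_k-1+2\alpha_k|<\varepsilon^{3/2}\quad\text{for all }k, \tag{10}$$

*there are positive vectors $\ell^k,v^k,u,q\in\mathbb R^P$, bounded independently of $\varepsilon$ and $p$, with the properties below. Here $G_k=(\ell^k)^Tv^k$ and $W=\operatorname{span}\{\ell^k-\ell^0\}$.*

*(i) $p_k\,\ell^k\circ v^{k+1}+\ell^{k+1}\circ v^k=(2-\alpha_k)\,\ell^k\circ v^k+(\sigma\alpha_kG_k/P)\,e$.*

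*(ii) Each $v^k-v^0$ lies in $W^\perp$, and the numbers $a_k=(\ell^k)^Tv^0$ are smooth functions of $p$.*

*(iii) The vectors $u$ and $q+v^0$ lie in $W^\perp$.*

*(iv) The vector $\ell^k+\chi^{-1}(\ell^{k+1}-\ell^k)$ has a negative component, and*

$$1-3\alpha_k<p_kG_{k+1}/G_k<1-\kappa(1-\sigma)\alpha_k.$$

*(v) Suppose that $\Delta\lambda\in W$, that $v^++\pi v^k\in W^\perp$ for some $\pi\in[\frac12,2]$, and that $v^k\circ\Delta\lambda+\ell^k\circ v^+=0$. If $\alpha\in[0,1]$ and the vectors $\ell^k+\alpha\Delta\lambda$ and $(1-\alpha)v^k+\alpha v^+$ are nonnegative, then their inner product is at least $G_k/2$.*

Property (i) is the last equation of (3) for a step of length $\alpha_k$ from $(\ell^k,v^k)$ to $(\ell^{k+1},p_kv^{k+1})$. Property (iv) will make the line search select this step, and (v) will rule out fast steps.

Throughout this section, limits are taken as $\varepsilon\to0$ and are uniform in $p$.

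### 5.1 Periodic Solutions for One Constraint

One component of (i) has the form

$$p_k\ell_kv_{k+1}+\ell_{k+1}v_k=(2-\alpha_k)\ell_kv_k+\eta_k. \tag{11}$$

We describe some limits of its positive periodic solutions. Let $\mathbf 1_k$ and $\mathbf 1_{[j,k]}$ denote indicator vectors in $\mathbb R^T$, and put

$$R_j=\tfrac{21}{20}\,\alpha_{j-2}/\alpha_{j-1}.$$

A *pattern* is a pair $(\bar\ell,\bar v)$ of one of three kinds:

- a *unit pattern* $(\mathbf 1_k,\mathbf 1_l)$, where $k$ and $l$ have cyclic distance at least 2;
- an *interval pattern* $(\mathbf 1_{[j,k]},\ R_j\mathbf 1_{j-2}+\mathbf 1_{[j,k]}+2\cdot\mathbf 1_{k+1})$, where $0\le k-j\le T-7$;
- the *mirror image* of an interval pattern, obtained by exchanging its two vectors.

**Lemma 2** *Suppose that $\eta_k/\alpha_k$ tends to a positive constant independent of $k$. Let $(\bar\ell,\bar v)$ be a pattern, and let $\omega$ range over a compact subset of $(0,\infty)$. For small $\varepsilon$, equation (11) has a positive $T$-periodic solution that is continuous in $\omega$ and tends uniformly to $(\bar\ell,\omega\bar v)$.*

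*Proof.* We solve (11) with $\eta_k/\omega$ in place of $\eta_k$ and then multiply $v$ by $\omega$. All operations below are continuous and uniform in $\omega$, so we suppress it. Only the limiting values of the coefficients matter, so the roles of $\ell$ and $v$ may be exchanged. We use two kinds of move.

*Idle steps.* From a state $(\ell_k,v_k)$ with $v_k\ge\sqrt\varepsilon$, set $v_{k+1}=\sqrt\varepsilon$ and

$$\ell_{k+1}=\frac{\ell_k\big((2-\alpha_k)v_k-p_k\sqrt\varepsilon\big)+\eta_k}{v_k}>0.$$

Start from $\ell=\varepsilon^2$ with $v$ of order one. One idle step gives $\ell$ of exact order $\varepsilon$. Each further one, up to $T$ of them, gives $\ell$ of exact order $\sqrt\varepsilon$.

*Bridges.* Suppose that $\ell_k=O(\sqrt\varepsilon)$, $1/v_k=O(1/\sqrt\varepsilon)$, and $\ell_kv_k=O(\varepsilon)$. Then $S=(2-\alpha_k)\ell_kv_k+\eta_k$ has exact order $\varepsilon$. We claim that two steps lead to any prescribed positive state $(L,v_{k+2})$, with $L$ fixed, provided that

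$$\limsup\frac{S\,v_{k+2}}{v_k\,\eta_{k+1}}<1. \tag{12}$$

Let $v_{k+1}=\xi\in[0,2\eta_{k+1}/L]$. The first step forces

$$\ell_{k+1}=(S-p_k\ell_k\xi)/v_k=(1+o(1))S/v_k=O(\sqrt\varepsilon).$$

The second step requires

$$p_{k+1}\ell_{k+1}v_{k+2}+L\xi-(2-\alpha_{k+1})\ell_{k+1}\xi-\eta_{k+1}=0.$$

The left side is a polynomial of degree at most two in $\xi$. It is negative at $0$ by (12), and positive at $2\eta_{k+1}/L$. It therefore has exactly one root in between, and this root is simple. The intermediate state is positive, depends continuously on the data, and tends to zero.

For a unit pattern, prescribe $(1,\varepsilon^2)$ at time $k$ and $(\varepsilon^2,1)$ at time $l$. Go from $l$ to $k$ by idle steps followed by a bridge, for which the ratio in (12) tends to zero. Go from $k$ to $l$ in the same way with the roles exchanged.

For an interval pattern, prescribe $(\varepsilon^2,R_j)$ at time $j-2$ and bridge to $(1,1)$ at time $j$. The ratio in (12) tends to $20/21$. Set $\ell_j=\dots=\ell_k=1$ and $\ell_{k+1}=\varepsilon^2$. Then (11) gives $v_j,\dots,v_k\to1$ and $v_{k+1}\to2$. At least four steps of the period remain. Make all but the last two idle, so that both coordinates have exact order $\sqrt\varepsilon$. A bridge with the roles exchanged then returns to $(\varepsilon^2,R_j)$. Mirror images follow by symmetry. ∎

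### 5.2 A Matrix of Inner Products

To obtain (ii), we make $(\ell^k)^Tv^l$ a function of $k$ plus a function of $l$. The next lemma does this in the limit.

**Lemma 3** *We can choose $T$, a power $\nu$ of $\chi$, and a $T$-periodic sequence $b_k$ whose increments $\delta_k=b_{k+1}-b_k$ satisfy*

$$\delta_k\ne0,\qquad -\tfrac45\le\delta_k<\tfrac12(1-\kappa)(1-\sigma),\qquad \sum_{k=0}^{T-1}\alpha_k(1+\sigma+2\delta_k)=0, \tag{13}$$

*so that the following holds. There are patterns $(\bar\ell_i,\bar v_i)$ and weights $\omega_i^0>0$, $i=1,\dots,P$, with*

$$\sum_i\omega_i^0\,\bar\ell_i\bar v_i^T=C^0,\qquad C^0_{kl}=1+b_l-b_k.$$

*The off-diagonal parts of the matrices $\bar\ell_i\bar v_i^T$ span all $T\times T$ matrices with zero diagonal.*

*Proof.* Fix an integer $n'\ge50$ with $2/n'<(1-\kappa)(1-\sigma)$. For a small power $\nu$ of $\chi$, put

$$m_k=\min\{1,\ (3/2)^{k-2}\nu/4\}\quad(k\ge2),\qquad m_1=m_2,\qquad m_0=1.$$

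Let $n$ be the last index with $m_n<1$, and set

$$T=n+n'+2,\qquad \delta^*=\frac{(1+\sigma)(1+\nu(T-1))}{2(1-\nu)}.$$

Since $n=O(\log(1/\nu))$, we can fix $\nu\le1/10$ so that $\delta^*\le4/5$.

Choose $\delta'\in(0,1/n')$ with $(n+1)\delta'<m_2/5$. Put $\delta_0=-\delta^*$ and $\delta_1=\dots=\delta_{n+1}=\delta'$. Give the remaining $n'$ increments the common value that makes the total zero. This value lies in $(0,1/n')$. Then (13) holds, and all entries of $C^0$ are at least $1/5$.

We first take two groups of patterns.

- For each $k$, take the interval pattern on $[k,k]$ with weight $(m_k+\delta_k)/2$, and its mirror image with weight $(m_k-\delta_k)/2$.
- For $2\le j\le n$, take the interval pattern on $[1,j]$ and its mirror image, each with weight $(m_{j+1}-m_j)/2$.

All these weights are positive. The first group contributes $m_k$, $m_k+\delta_k$, and $m_k-\delta_k$ to the entries $(k,k)$, $(k,k+1)$, and $(k+1,k)$. The second contributes $1-m_k$ to each of them. The sum thus agrees with $C^0$ on the cyclic tridiagonal band.

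Outside the band, the sum is strictly less than $C^0$. The table lists all pairs of indices at which it is nonzero, and the bounds hold for either order of the pair.

| Pair of indices | Sum is at most | $C^0$ is at least |
|---|---|---|
| $\{k,l\}$, with $1\le k$ and $k+2\le l\le n+1$ | $1-m_{l-1}+\frac{21}{40}(m_l+\delta')$ | $1-n\delta'$ |
| $\{-1,l\}$, with $1\le l\le n$ | $R_1=\frac{21}{20}\nu<0.11$ | $1/5$ |
| $\{0,2\}$ | $R_2(m_2+\delta')/2<0.16$ | $1/5$ |
| $\{k-2,k\}$, with $n+2\le k\le T$ | $\frac{21}{40}\cdot\frac95=0.945$ | $1-2/n'\ge0.96$ |

In the first row, $m_l\le\frac32m_{l-1}$ bounds the sum by $1-m_2/5+\delta'<1-n\delta'$.

For each entry outside the band, add the corresponding unit pattern, with the positive deficit as its weight. The sum is now $C^0$. The unit patterns span the entries outside the band, and the first group supplies the entries $(k,k+1)$ and $(k+1,k)$ separately. This proves the spanning claim. ∎

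### 5.3 Proof of Proposition 1

We begin by correcting $C^0$ for positive $\varepsilon$. For a scalar $s$, define $G_0=1$ and

$$G_{k+1}=(2-\alpha_k+\sigma\alpha_k-p_k)G_k+(1-p_k)s\delta_k. \tag{14}$$

The number $G_T$ is affine in $s$. By (10) and (13),

$$G_T-1=(1-s)(1+\sigma)\sum_k\alpha_k+O(\varepsilon^{3/2})(1+|s|).$$

There is thus a unique $s$ with $G_T=1$. It is smooth in $p$, and $s\to1$ and $G_k\to1$.

Put $C_{kl}=G_k+s(b_l-b_k)$ and $\eta_k=\sigma\alpha_kG_k/P$. Then $C\to C^0$, and (14) says that

$$p_kC_{k,k+1}+C_{k+1,k}=(2-\alpha_k)C_{kk}+P\eta_k. \tag{15}$$

*Properties (i) and (ii).* For weights $\omega$ in a small closed ball about $\omega^0$, apply Lemma 2 to each pattern. This gives bounded positive vectors $\ell^k,v^k\in\mathbb R^P$. The matrix $\tilde C(\omega)$ with entries $(\ell^k)^Tv^l$ is continuous in $\omega$ and tends uniformly to $\sum_i\omega_i\bar\ell_i\bar v_i^T$.

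By Lemma 3, the off-diagonal part of this limit is a bijective function of $\omega$ on some affine subspace through $\omega^0$. For small $\varepsilon$, Brouwer's theorem therefore gives an $\omega$ in the ball at which $\tilde C(\omega)$ and $C$ agree off the diagonal. Summing (11) over the components shows that $\tilde C(\omega)$ also satisfies (15), so the diagonals agree too. Hence

$$(\ell^k)^Tv^l=G_k+s(b_l-b_k).$$

This proves (i) and (ii). It also shows that $a_{k+1}-a_k\to-\delta_k\neq0$.

*Property (iii).* For each $l$, select a component $i(l)$ that comes from a unit pattern with $\bar\ell=\mathbf 1_l$. The $T\times T$ matrix with entries $\ell^k_{i(l)}$ tends to the identity. Start from $u=e$ and increase the selected components until the limit of $u^T\ell^k$ is independent of $k$. An $o(1)$ correction of these components makes $u^T\ell^k$ exactly independent of $k$. Then $u>0$ and $u\in W^\perp$. Take $q=Lu-v^0$ for a large constant $L$.

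*Property (iv).* Component $i(k)$ of the stated vector tends to $1-1/\chi<0$. By (10) and (14),

$$p_kG_{k+1}/G_k=1-\alpha_k\big(1-\sigma-2\delta_k+o(1)\big),$$

and the two inequalities follow from (13).

*Property (v).* Write $\Delta\lambda=\zeta\circ\ell^k$, so that $v^+=-\zeta\circ v^k$. We claim that $\|\zeta\|_\infty\ge8$ for small $\varepsilon$.

Suppose instead that $\|\zeta\|_\infty<8$ along a sequence $\varepsilon\to0$. Write $\Delta\lambda=\sum_l\xi_l\ell^l$ with $\sum_l\xi_l=0$. The selected components show that $\xi$ is bounded and that $\xi_l\to0$ for $l\ne k$. Hence $\xi\to0$ and $\Delta\lambda\to0$. By (i), $\ell_i^{k+1}v_i^k\le2\ell_i^kv_i^k+\eta_k$. Since $\ell^{k+1}-\ell^k\in W$, we obtain

$$\pi|a_{k+1}-a_k|=|(\ell^{k+1}-\ell^k)^Tv^+|\le3\sum_iv_i^k|\Delta\lambda_i|+8P\eta_k\to0.$$

This contradicts $\delta_k\ne0$ and proves the claim.

Nonnegativity of the two vectors in (v) gives $|\alpha\zeta_i|\le1$ for all $i$, so $\alpha\le1/8$. Their inner product is

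$$(1-\alpha)G_k-\alpha^2(1+\pi)\Delta\lambda^Tv^k\ \ge\ (1-4\alpha)G_k\ \ge\ G_k/2. \qquad ∎$$

## 6 Proof of the Lower Bound

We now prove Theorem 2. Let $\varepsilon$ be a power of $\chi$, small enough for Proposition 1 and with $1-3\varepsilon\ge\varrho$. Every $\alpha_k$ is then a power of $\chi$.

Both examples use the periodic equations

$$p_kc_k=(1-\alpha_k)c_k-\alpha_k(1-2\phi_k)=(1-\alpha_k+\alpha_k\phi_k)^2c_{k+1}. \tag{16}$$

When $\phi=0$, the second equality reads

$$c_k=(1-\alpha_k)c_{k+1}+\alpha_k(1-\alpha_k)^{-1}.$$

This linear system has a unique periodic solution, and each $c_k$ is a convex combination of the numbers $(1-\alpha_j)^{-1}$. Thus $c_k=1+O(\varepsilon)$, and $p_k=1-\alpha_k-\alpha_k/c_k$ satisfies (10) for small $\varepsilon$. We fix such an $\varepsilon$.

Given a cycle from Proposition 1, let $K$ be a matrix whose columns form a basis of $W^\perp$. Let $\gamma_0$ be half the smallest of the ratios $P\ell_i^kv_i^k/G_k$ over the two cycles used below.

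### 6.1 Failure for $\theta\le1/2$

For a large number $H$, couple (16) with

$$\phi_k=\frac{2(a_{k+1}-a_k)}{\alpha_k(H-2a_k)},\qquad a_k=a_k(p).$$

At $1/H=0$ we have the solution just found. The Jacobian with respect to $(p,c)$ is nonsingular there, because the equations determine first $c$ and then $p$ by nonsingular linear systems. The implicit function theorem gives a nearby solution for all large $H$, with $\phi=O(1/H)$.

Take the cycle for this $p$, and put $H_0=H-2(q+v^0)^T\ell^0$. By (iii),

$$H_0+2q^T\ell^k=H-2a_k.$$

The cycle vectors are bounded, so $H_0>0$ for large $H$. With $z=(x,\xi)$ and $x$ scalar, the first problem is

$$\min\ \tfrac12H_0x^2+(\ell^0)^TK\xi\qquad\text{subject to}\qquad x^2q-K\xi\le0. \tag{P1}$$

Assumptions 1 and 5 are clear. Each point $(0,\ell^k,0)$ is a strictly complementary solution, and $x=0$, $K\xi=u$ is a Slater point. A nonzero vector in $\ker Dg(z)$ has a nonzero $x$ component, so $H_0>0$ gives Assumptions 2 and 6.

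At a point with $\lambda=\ell^k$, the first two equations of (3) are

$$\Delta\lambda\in W,\qquad (H-2a_k)x^+=2x\,(v^0)^T\Delta\lambda,\qquad y^+=K\xi^++(x^2-2xx^+)q. \tag{17}$$

Take $x_0\ne0$ and define

$$x_{k+1}=(1-\alpha_k+\alpha_k\phi_k)x_k,\qquad \lambda^k=\ell^k,\qquad y^k=x_k^2c_kv^k.$$

By (16), $y^{k+1}=x_k^2c_kp_kv^{k+1}$. We check that the differences of these iterates, divided by $\alpha_k$, form the safe direction.

The first two conditions in (17) hold with $x^+=\phi_kx_k$. Modulo $W^\perp$, properties (ii) and (iii) and equation (16) give

$$y^+=\frac{y^{k+1}-(1-\alpha_k)y^k}{\alpha_k}\equiv-x_k^2(1-2\phi_k)v^0\equiv x_k^2(1-2\phi_k)q.$$

The third condition therefore holds for a unique $\xi_k^+=O(x_k^2)$. The last equation of (3) is property (i). It remains to define

$$\xi^k=-\sum_{j\ge k}\frac{\alpha_j\xi_j^+}{\prod_{i=k}^j(1-\alpha_i)}.$$

For large $H$ we have $(1-\alpha_k+\alpha_k\phi_k)^2<1-\alpha_k$, so the series converges and $\xi^k=O(x_k^2)$. It satisfies $\xi^{k+1}=(1-\alpha_k)\xi^k+\alpha_k\xi_k^+$, as required.

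Along this sequence, $\mu_k$ has exact order $x_k^2$, and

$$r_g^k=O(x_k^2),\qquad r_f^k=-\big((H-2a_k)x_k,\ 0\big).$$

The substitution $x=\varsigma\tilde x$ in (P1) multiplies $r_f^k$ by $\varsigma$ and leaves $\lambda^k$, $y^k$, and $r_g^k$ unchanged. With $\varsigma$ small, we obtain $\|r_f^k\|\le\beta_{\min}\mu_k^{1/2}$ for all $k$. Every sufficiently late tail of the sequence then lies in $\Omega(0)$, for any $\theta\le1/2$ and $\gamma_{\max}\le\gamma_0$. Newton's method is invariant under this substitution, so we continue to compute with $x$.

We show next that the fast step is rejected. For the fast direction, put $\phi=x^+/x_k$ and $v^+=y^+/(x_k^2c_k)$. By (17),

$$v^++\pi v^k\in W^\perp,\qquad \pi=\frac{1-2\phi}{c_k},\qquad \phi=\frac{2\Delta\lambda^Tv^k}{H-2a_k}.$$

The last equation of (3) and the Cauchy–Schwarz inequality give

$$\pi\,\Delta\lambda^Tv^k=\sum_i\frac{v_i^k}{\ell_i^k}\Delta\lambda_i^2\ \ge\ \frac{(\Delta\lambda^Tv^k)^2}{G_k}.$$

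Hence $\phi(1-2\phi)\ge0$, so $0\le\pi\le1/c_k$ and $0\le\Delta\lambda^Tv^k\le G_k/c_k$. It follows that $\phi=O(1/H)$, and $\pi\in[\frac12,2]$ for large $H$. By (v), every positive fast trial point has $\mu(\alpha)\ge\mu/2>\rho\mu$.

The algorithm therefore takes a safe step. By (iv), the trial steps $1,\chi,\dots,\alpha_k/\chi$ violate positivity, while $\alpha_k$ satisfies (4). Started at any sufficiently late point, the algorithm follows our sequence forever. Property (iv) also gives $\mu_{k+1}>\varrho\mu_k$ and $\ell^{k+1}\neq\ell^k$. This proves the assertions about (P1).

### 6.2 Failure under the Constant Rank Condition

Now take the cycle that corresponds to $\phi=0$ in (16). Put $\tilde q_i=q_i/u_i^2$ and consider

$$\min\ (\ell^0)^TKz\qquad\text{subject to}\qquad \tilde q_i(Kz)_i^2-(Kz)_i\le0,\quad i=1,\dots,P. \tag{P2}$$

The feasible set is the polytope $0\le(Kz)_i\le1/\tilde q_i$. Each point $(0,\ell^k,0)$ is a strictly complementary solution. If $K\hat z^*=u$, a small positive multiple of $\hat z^*$ is a Slater point. The matrix $D_zf$ is positive definite for $\lambda>0$, and $\ker Dg(0)=\{0\}$. Near the origin, each constraint gradient is a nonzero multiple of a fixed row of $K$. Thus Assumptions 1–7 all hold.

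On this problem the iterates will approach the cycle asymptotically. Introduce a scale $\vartheta>0$ and write

$$z=\vartheta\hat z,\qquad y=\vartheta^2\hat y,\qquad z^+=\vartheta^2\zeta,\qquad y^+=\vartheta^2\hat y^+.$$

System (3) becomes

$$\begin{aligned}
&K^T\big(\ell^0-\lambda-\Delta\lambda+2\vartheta\,\tilde q\circ K\hat z\circ\Delta\lambda+2\vartheta^2\tilde q\circ\lambda\circ K\zeta\big)=0,\\
&\hat y^+=K\zeta+\tilde q\circ K\hat z\circ K\hat z-2\vartheta\,\tilde q\circ K\hat z\circ K\zeta,\\
&\hat y\circ\Delta\lambda+\lambda\circ\hat y^+=\tilde\sigma(\lambda^T\hat y/P)e.
\end{aligned} \tag{18}$$

This linear system in $(\zeta,\Delta\lambda,\hat y^+)$ remains nonsingular at $\vartheta=0$. Indeed, a solution of the homogeneous system there has $\Delta\lambda^T\hat y^+=0$, and the last equation then forces it to vanish.

A step of length $\alpha$ maps $X=(\vartheta,\hat z,\lambda,\hat y)$ to

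$$\Big((1-\alpha)\vartheta,\ \ \hat z+\frac{\alpha\vartheta\zeta}{1-\alpha},\ \ \lambda+\alpha\Delta\lambda,\ \ \frac{(1-\alpha)\hat y+\alpha\hat y^+}{(1-\alpha)^2}\Big).$$

Put $X_k^*=(0,\hat z^*,\ell^k,c_kv^k)$. At this point, the first two equations of (18) say that $\Delta\lambda\in W$ and $\hat y^+-q\in W^\perp$. The computation in Section 6.1, with $\phi_k=0$, shows that the step with $\tilde\sigma=\sigma$ and $\alpha=\alpha_k$ maps $X_k^*$ to $X_{k+1}^*$.

The composition $\Psi$ of these $T$ maps is therefore smooth near its fixed point $X_0^*$. It multiplies $\vartheta$ by $\Theta=\prod_k(1-\alpha_k)<1$. We need an orbit with $\vartheta>0$ that converges to $X_0^*$, and we obtain it by the standard Lyapunov–Perron argument.

Let $J=D\Psi(X_0^*)$, and choose $r\in(\Theta,1)$ different from the moduli of its eigenvalues. Let $E_-$ and $E_+$ be the spectral subspaces for moduli below and above $r$. On the space of sequences with norm $\sup_{n\ge0}r^{-n}\|U_n\|$, consider the map

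$$(U_n)\ \mapsto\ \big(X_0^*+U_{n+1}-\Psi(X_0^*+U_n)\big).$$

It is $C^1$ near zero, with derivative $(U_n)\mapsto(U_{n+1}-JU_n)$ at zero. This derivative is onto, as one sees by solving forward on $E_-$ and backward on $E_+$. Its kernel consists of the sequences $(J^nU_0)$ with $U_0\in E_-$. By the implicit function theorem, the zeros of the map form a manifold tangent to this kernel.

The coordinate $\vartheta$ is a left eigenvector of $J$ with eigenvalue $\Theta<r$. It therefore vanishes on $E_+$, and so it cannot vanish on $E_-$. The manifold thus contains an orbit with $\vartheta>0$.

We obtain a sequence $w^k$ of steps of length $\alpha_k$ along safe directions, with $X_k-X_k^*\to0$. Along it, $\mu_k$ has exact order $\vartheta_k^2$, and $r_g^k=O(\vartheta_k)$. Since

$$f(z(\alpha),\lambda(\alpha))=(1-\alpha)f(z,\lambda)+2\alpha^2K^T(\tilde q\circ\Delta\lambda\circ K\Delta z),$$

with $\Delta\lambda=O(1)$ and $\Delta z=O(\vartheta_k)$, we have

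$$\|r_f^{k+1}\|/\vartheta_{k+1}\le\|r_f^k\|/\vartheta_k+O(1).$$

Hence $\|r_f^k\|=O(k\vartheta_k)=O(\mu_k^{1/2}\log(1/\mu_k))$. For every $\theta<1/2$, both residual tests hold for all large $k$.

It remains to check the decisions of the algorithm. The directions given by (18) are continuous at $X_k^*$. The inequalities in (iv) are strict, and the cycle satisfies the centrality test with room to spare. For large $k$, the safe line search therefore returns $\alpha_k$, and $\mu_{k+1}>\varrho\mu_k$.

The fast direction at $X_k^*$ satisfies the hypotheses of (v), with $v^+=\hat y^+/c_k$ and $\pi=1/c_k$. Suppose that infinitely many iterates had a positive fast trial point with $\mu(\alpha)\le\mu/4$. Passing to a subsequence with $k$ fixed modulo $T$ and $\alpha$ convergent would contradict (v). Since $\rho<1/4$, no fast step is accepted for large $k$.

Every sufficiently late tail of the sequence is thus a run of the algorithm. Its limit points are the strictly complementary solutions $(0,\ell^k,0)$, which are not all equal. This completes the proof of Theorem 2. ∎

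## References

[1] P. Armand and J. Benoist, *A local convergence property of primal-dual methods for nonlinear programming*, Mathematical Programming, 115 (2008), pp. 199–222.

[2] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: A novel approach*, Mathematical Programming, 145 (2014), pp. 451–482.

[3] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya, and Y. Zhang, *On the formulation and theory of the Newton interior-point method for nonlinear programming*, Journal of Optimization Theory and Applications, 89 (1996), pp. 507–541.

[4] G. Haeser, O. Hinder, and Y. Ye, *On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods*, arXiv:1707.07327, 2017.

[5] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

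[6] D. Ralph and S. J. Wright, *Superlinear convergence of an interior-point method for monotone variational inequalities*, Preprint MCS-P556-0196, Argonne National Laboratory, Argonne, Ill., March 1996.

[7] D. Ralph and S. J. Wright, *Superlinear convergence of an interior-point method despite dependent constraints*, Mathematics of Operations Research, 25 (2000), pp. 179–194.

[8] L. N. Vicente and S. J. Wright, *Local convergence of a primal-dual method for degenerate nonlinear programming*, Computational Optimization and Applications, 22 (2002), pp. 311–328.

[9] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Computational Optimization and Applications, 11 (1998), pp. 253–275.

[10] S. J. Wright, *Effects of finite-precision arithmetic on interior-point methods for nonlinear programming*, SIAM Journal on Optimization, 12 (2001), pp. 36–78.
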